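\documentclass[10pt,conference]{IEEEtran}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Larg}{\mathcal{L}}
\newcommand{\Band}{\mathcal{B}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rst}{\rho_{\mathrm{st}}}
\newcommand{\rrip}{\rho_{\mathrm{rip}}}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp Uniform Sampling Exponents for Compressive PCA on Clustered Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive PCA samples the rows and columns of a matrix uniformly. Its authors expect about $k\log k$ samples to suffice along a graph with $k$ equal, weakly interconnected clusters. We show that this can fail, and we find the correct exponents. Consider weighted graphs with $k$ clusters of $s$ nodes, where each cluster has algebraic connectivity at least $1$ and the $k$-th Laplacian eigenvalue is at most a fixed $\theta\in(0,1)$. Put $\alpha=1-\sqrt{1-\theta}$, and fix the accuracy and the failure probability. Then $O(k\log k)$ uniform samples determine every $k$-bandlimited signal. In the worst case, and up to powers of $\log k$, stable recovery takes $k\min(k,s)^{\alpha}$ samples and the restricted isometry property (RIP) takes $\min(k^{1/(1-\alpha)},ks^{\alpha})$. The worst-case squared coherence is $ks^{\alpha}$, up to powers of $\log s$. For large clusters, uniqueness, stability and the RIP therefore have three different exponents, $1$, $1+\alpha$ and $1/(1-\alpha)$, while the usual coherence condition diverges with the size of the graph. The lower bounds hold on connected regular graphs in which every node sends weight less than $\theta/2$ outside its cluster. The lower bound for stability applies to every decoder of low-rank matrices on graphs, under worst-case noise.
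\end{abstract}

\section{\textbf{Introduction}}

Many data matrices vary slowly along a graph between their rows and along a graph between their columns. Compressive PCA (CPCA), due to Shahid, Perraudin, Puy and Vandergheynst \cite{cpca}, uses this to save computation. It keeps a few uniformly chosen rows and columns, cleans the small matrix, and extends the result along the two graphs.

The analysis of CPCA rests on a sampling theorem of Puy, Tremblay, Gribonval and Vandergheynst \cite{puy}. About $\nu_k^2\log k$ uniform samples give the restricted isometry property (RIP) on the span of the first $k$ Laplacian eigenvectors, where $\nu_k$ is the cumulative coherence. On a graph with $n$ nodes, $\nu_k^2$ lies between $k$ and $n$. This leaves two difficulties:
\begin{enumerate}
\item The theorem does not say how large $\nu_k$ is on the clustered graphs for which CPCA is designed.
\item It does not say whether a large $\nu_k$ is a real obstacle to sampling.
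\end{enumerate}

For $k$ disconnected components of equal size, $\nu_k^2=k$. Section III of \cite{cpca} conjectures informally that weak links between the components change this value little, so that about $k\log k$ uniform samples are still enough. Section 2.4 of \cite{puy} expresses a similar expectation.

Two later works give partial support. The entrywise perturbation bound of Boedihardjo, Deng and Strohmer \cite{bds} implies $\nu_k^2=O(k)$ when the weight leaving each node is at most $1/(16(k+1)\log n)$ times the algebraic connectivity of the clusters. Gluch, Kapralov, Lattanzi, Mousavifar and Sohler \cite[Lemmas 4 and 5]{gklms} allow links of small constant strength in regular graphs. They prove polynomial tail bounds for each eigenvector. These give $\nu_k^2\le k^{O(1)}n^{O(\epsilon/\varphi^2)}$, where $\epsilon$ and $\varphi$ bound the outer and inner conductances. Neither result determines how many uniform samples are needed.

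\subsection{\textbf{The Problem Statement}}
Suppose that a graph has $k$ equal clusters, joined by links of a fixed relative strength $\theta$. We ask: \textit{1) How large can its coherence be? 2) How many uniform samples are needed to determine its bandlimited signals, to recover them stably, and to obtain the RIP?} We answer both questions in the worst case over weighted graphs, for every fixed $\theta\in(0,1)$ and up to logarithmic factors. The parameter $\theta$ is defined in Section \ref{sec:glimpse}. Below, $s$ is the cluster size and $\alpha=1-\sqrt{1-\theta}$.

\subsection{\textbf{Contributions}}

\textbf{1. A lower bound for stable recovery:} We construct clustered graphs on which stable recovery needs about $k\min(k,s)^\alpha$ uniform samples, whatever the decoder. The non-uniform scheme of \cite{puy} needs only $O(k\log k)$ samples on any graph. Thus uniform sampling can lose a power of $k$ even when all cluster sizes and all degrees are equal.

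\textbf{2. A larger lower bound for the RIP:} A second family needs about $\min(k^{1/(1-\alpha)},ks^\alpha)$ uniform samples for the RIP.

\textbf{3. Matching upper bounds:} Both rates suffice on every graph of the class, and $O(k\log k)$ samples suffice for uniqueness. All three remain bounded as $n\to\infty$ with $k$ fixed.

\textbf{4. The coherence:} The worst case of $\nu_k^2$ is about $ks^\alpha$. The conjecture of \cite{cpca} holds when $\theta\log s\to0$ and fails for each fixed $\theta>0$.

The closest earlier work is \cite{gklms}, where the idea that eigenvectors of clustered graphs have high moments appears. Applying those bounds to $k$ eigenvectors separately loses a factor of $k$, which is more than the effects studied here. Our Theorem \ref{thm:moments} treats the eigenvectors jointly, avoids this loss, and reaches the exact exponent.

Several of our tools are known. We use the Stroock--Varopoulos inequality \cite{varopoulos} together with a spectral gap, as in the $L^p$ theory of Markov semigroups \cite{cgr}, and we study an extremal signal as in \cite{barak}. The examples use a discrete Hardy inequality \cite{miclo}. They also pair two tree-like graphs with opposite signs to obtain an exact eigenvector, as in \cite{gs}. It is known that, for heavy-tailed vectors, the smallest eigenvalue of a sample covariance is easier to control than the largest \cite{sv,oliveira}. Our two rates measure this difference on clustered graphs.

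\section{\textbf{A Glimpse of the Results}}\label{sec:glimpse}

Let $G$ have $n$ nodes, symmetric weights $W_{ij}\ge0$ and combinatorial Laplacian $\Larg$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. The columns of $Q_k\in\Rbb^{n\times k}$ are its first $k$ orthonormal eigenvectors, and $\Band={\rm span}(Q_k)$ is the space of $k$-bandlimited signals. Let $\ell_i$ be the squared norm of row $i$ of $Q_k$. The cumulative coherence is given by $\nu_k^2=n\max_i\ell_i$. The algebraic connectivity of a set of nodes is the second smallest Laplacian eigenvalue of the subgraph that it induces.

\begin{defn}\label{def:clustered}
(\textbf{Clustered graphs}). Let $k,s\ge2$, $n=ks$ and $0<\theta<1$. Suppose that the nodes of $G$ are partitioned into $k$ clusters of size $s$, each with algebraic connectivity at least $1$. Then $G$ is $(k,s,\theta)$-clustered if $\lambda_k\le\theta$. It is nodewise $(k,s,\theta)$-clustered if the edges from each node to the other clusters have total weight less than $\theta/2$.
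\end{defn}

The number $1$ only fixes the scale of the weights. The nodewise condition is the stronger one: it gives $f^\top\Larg f\le\theta\|f\|_2^2$ for all $f$ that are constant on each cluster, and hence $\lambda_k\le\theta$. Our upper bounds hold for the larger class, and our examples belong to the smaller one.

Let $\Pi$ be the orthogonal projection that averages a signal over each cluster. Discarding the edges between clusters shows that
\begin{equation}\label{eq:poincare}
\Larg\succeq I-\Pi .
\end{equation}
Therefore $\lambda_{k+1}\ge1$, and the ratio $\lambda_k/\lambda_{k+1}$ in the error bounds of \cite{cpca} is at most $\theta$. Every eigenvector with eigenvalue below $1$ lies in $\Band$.

\begin{defn}\label{def:frame}
(\textbf{Three sampling properties}). For a set $\Omega$ of $\rho$ nodes, put $\|f\|_\Omega^2=\frac n\rho\sum_{i\in\Omega}f_i^2$. Let $A$ and $B$ be the minimum and the maximum of $\|f\|_\Omega^2$ over unit vectors $f\in\Band$. Given $\delta\in(0,1)$, the set $\Omega$ gives uniqueness if $A>0$, stability if $A\ge1-\delta$, and the RIP if $1-\delta\le A\le B\le1+\delta$.
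\end{defn}

Constant signals lie in $\Band$, so $A\le1\le B$. Throughout, $\Omega$ is drawn \textbf{uniformly without replacement}, and $\epsilon\in(0,1)$ is a failure probability. We write
\begin{gather*}
\alpha=1-\sqrt{1-\theta},\qquad \rst=k\min(k,s)^\alpha,\\
\rrip=\min\big(k^{1/(1-\alpha)},\,ks^\alpha\big).
\end{gather*}
Thus $\alpha(2-\alpha)=\theta$, $\theta/2\le\alpha\le\theta$ and $\rst\le\rrip$. Logarithms are natural. The letters $c,C$, with or without numerical indices, denote positive constants that depend only on $\theta,\delta,\epsilon$. Table \ref{tab:rates} summarizes the results for large clusters.

\begin{table}[htbp]
\caption{Worst-case numbers of uniform samples for fixed $\theta,\delta,\epsilon$ and $s\ge k^{1/(1-\alpha)}$, up to logarithmic factors.}
\label{tab:rates}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}\hline
\textbf{Requirement} & \textbf{Samples} & $\theta=3/4$\\\hline
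Uniqueness & $k$ & $k$\\\hline
Stability & $k^{1+\alpha}$ & $k^{3/2}$\\\hline
RIP & $k^{1/(1-\alpha)}$ & $k^2$\\\hline
Coherence condition of \cite{cpca,puy} & $k(n/k)^\alpha$ & $\sqrt{kn}$\\\hline
\end{tabular}
\end{table}

\section{\textbf{Coherence of Clustered Graphs}}

If the clusters are disconnected from each other, then $s\ell_i=1$ at every node. Our first theorem shows how much of this survives when they are linked.

\begin{thm}\label{thm:moments}
(\textbf{Spread of bandlimited signals}) Let $G$ be $(k,s,\theta)$-clustered. Let $\alpha<\gamma<1$ and $K=\frac{\gamma(2-\gamma)}{\gamma(2-\gamma)-\theta}$. Then
\begin{equation}\label{eq:moment}
\frac1n\sum_{i=1}^n(s\ell_i)^{1/\gamma}\le K^{1/\gamma}.
\end{equation}
Moreover, for every $f\in\Band$ and every set $S$ of nodes,
\begin{equation}\label{eq:spread}
\sum_{i\in S}f_i^2\le K\Big(\frac{|S|}{s}\Big)^{1-\gamma}\|f\|_2^2 .
\end{equation}
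\end{thm}
\begin{proof}
See Appendix \ref{app:moments}.
\end{proof}

The first inequality says that nodes with large $\ell_i$ are rare. The second says that a set much smaller than one cluster carries little of the energy of any bandlimited signal. The constant $K$ depends on neither $k$ nor $s$.

\begin{thm}\label{thm:coherence}
(\textbf{Worst-case coherence}) Every $(k,s,\theta)$-clustered graph satisfies
\[
\nu_k^2\le C\,ks^\alpha\log(2s).
\]
For all $k,s\ge2$, some connected, regular, nodewise $(k,s,\theta)$-clustered graph satisfies
\[
\nu_k^2\ge c\,ks^\alpha/\log^3(2s).
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:coherence}.
\end{proof}

Here regular means that all weighted degrees are equal. Theorem \ref{thm:coherence} shows that $\nu_k^2/k$ is unbounded for each fixed $\theta$, already for $k=2$. On the other hand, \eqref{eq:spread} with $|S|=1$ gives $\nu_k^2\le Kks^\gamma$. If $z=\sqrt{\theta\log s}\le1/2$, the choice $\gamma=z/\log s$ yields $\nu_k^2\le ke^{z}/(1-z)$. Hence $\nu_k^2/k\to1$ when $\theta\log s\to0$, uniformly in $k$.

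\section{\textbf{Stability and RIP on Clustered Graphs}}

A few nodes can make the coherence large, and a small sample will usually miss them. Theorem \ref{thm:moments} lets us take advantage of this.

\begin{thm}\label{thm:upper}
(\textbf{Sufficient numbers of samples}) Let $G$ be $(k,s,\theta)$-clustered and $\rho\le n$. Each of the following holds with probability at least $1-\epsilon$ under the stated condition.
\begin{enumerate}
\item[(i)] Uniqueness, if $\rho\ge\frac{k}{1-\theta}\log\frac k\epsilon$.
\item[(ii)] Stability, if $\rho\ge C\rst\log^C(2k)$.
\item[(iii)] The RIP, if $\rho\ge C\rrip\log^C(2k)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The two rates arise as follows when $s$ is large. For stability we may ignore the nodes with $s\ell_i$ well above $k^\alpha$, because together they are much fewer than the nodes of one cluster. The remaining nodes behave as if $\nu_k^2$ were $k^{1+\alpha}$. For the RIP no sampled node can be ignored. Among $\rho$ samples, $s\ell_i$ can reach $\rho^\alpha$, and the balance $\rho=k\rho^\alpha$ gives the exponent $1/(1-\alpha)$.

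\section{\textbf{Graphs That Need Many Samples}}\label{sec:construction}

Our main result is that neither exponent can be lowered.

\begin{thm}\label{thm:lower}
(\textbf{Necessary numbers of samples}) Fix $\theta,\delta,\epsilon\in(0,1)$. For all $k,s\ge2$ there are connected, regular, nodewise $(k,s,\theta)$-clustered graphs $G_1,G_2,G_3$ such that the following hold for every $1\le\rho\le n$.
\begin{enumerate}
\item[(i)] On $G_1$, stability fails with probability at least $1-\epsilon$ if $\rho\le c\,\rst/\log^5(2k)$.
\item[(ii)] On $G_2$, the RIP fails with probability at least $1-\epsilon$ if $\rho\le c\,\rrip/\log^{3/(1-\alpha)}(2k)$.
\item[(iii)] On $G_3$, $\Ebb A\le C\frac{\rho}{k}\min(k,s)^{-\alpha/3}\log^5(2k)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Part (i) allows $\delta$ to be arbitrarily close to $1$. By part (iii), $A$ can be polynomially small in $k$ when $s\ge k$ and $\rho=O(k\log k)$. We do not claim that the exponent $\alpha/3$ is optimal.

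\subsection{\textbf{The Construction}}

All the examples come from one construction. Its parameters are $0<x\le1/10$, an integer $u\ge1/x$, and a weight $0\le w\le x\theta$. Define $\beta\in(0,\alpha)$, $\lambda$ and $\eta$ by
\begin{gather*}
\beta(2-\beta)=(1-5x)\theta,\\
\lambda=(1-2x)\theta,\qquad \eta=(1-\alpha)x^2/2 .
\end{gather*}

\subsubsection{\textbf{Step 1: Amplifiers}}
An amplifier is a pair of clusters that carries an eigenvector with a tall peak. Assume $\eta s\ge2u$. Let $J\ge1$ be the largest integer with $ue^{xJ}\le\eta s$, so that
\begin{equation}\label{eq:depth}
e^{xJ}\ge\eta s/(2u).
\end{equation}
Set $n_j=\lceil ue^{x(J-j)}\rceil$ for $1\le j\le J$, and $n_0=s-\sum_{j\ge1}n_j$. In particular $n_J=u$. Define the heights
\[
h_j=e^{\beta xj/2}\quad(0\le j\le J),\qquad y=\frac{wh_J}{1+w-\lambda},
\]
and, for $1\le j\le J$, the currents and conductances
\[
I_j=\lambda\sum_{i=j}^Jn_ih_i-uw(h_J-y),\qquad g_j=\frac{I_j}{h_j-h_{j-1}} .
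\]
Take two clusters $V^+$ and $V^-$. Divide each into layers $V_0^\pm,\dots,V_J^\pm$ of sizes $n_0,\dots,n_J$. Join all pairs inside $V_j^\pm$ with weight $1/n_j$. Within each cluster, join every node of layer $j-1$ to every node of layer $j$ with weight $g_j/(n_{j-1}n_j)$. Finally, join $V_0^+$ to $V_0^-$ by a perfect matching with edge weight
\[
w'=(\lambda+I_1/n_0)/2 .
\]

\subsubsection{\textbf{Step 2: The hub}}
If $w>0$, add one cluster $H$, the hub, which is a complete graph with weights $1/s$. Each amplifier receives two subsets $Z^+,Z^-\subset H$ of size $u$, called its ports. All ports are disjoint, and at least two nodes of $H$ lie in no port. Join $V_J^\pm$ to $Z^\pm$ by a perfect matching with edge weight $w$. If $w=0$, there are no hub and no ports.

In both cases, bring the number of clusters up to $k$ with spare clusters, which are complete graphs with weights $1/s$.

\subsubsection{\textbf{Step 3: Regularity and connectivity}}
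We call the following sets cells: the layers, the ports, the rest of the hub, and the spare clusters. Each cell has at least two nodes, all of the same degree. Inside each cell, add a common weight to all pairs, chosen so that the whole graph becomes regular. Then add a sufficiently small weight $\tau/n>0$ to every pair of nodes of the graph.

\begin{lemma}\label{lem:construction}
The resulting graph is well defined, connected, regular and nodewise $(k,s,\theta)$-clustered, and $y\ge wh_J$. For each amplifier, let $v$ equal $\pm h_j$ on $V_j^\pm$, $\pm y$ on $Z^\pm$, and $0$ elsewhere. Then
\[
v\in\Band\quad\text{and}\quad\|v\|_2^2\le4s .
\]
If $w>0$, the orthogonal projection $f^0$ of the indicator $\one_H$ onto $\Band$ satisfies $\|f^0-\one_H\|_2^2\le ws$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:construction}.
\end{proof}

Since the examples are regular, their normalized Laplacians have the same eigenvectors.

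\subsection{\textbf{Why Sampling Fails}}
We describe the mechanism for large $s$, ignoring logarithms. For the RIP we use amplifiers only. A sample of size $\rho$ is likely to meet a layer where $h_j^2$ is about $\rho^\alpha$. This one node makes the sample overestimate the energy of the corresponding $v$, unless $\rho$ exceeds $k\rho^\alpha$.

For stability we cover almost all of the hub with about $k$ ports, and then $y^2$ is about $k^\alpha$. Start from $f^0$, which is close to $1$ on the hub. Once the sample is known, each of its roughly $\rho/k$ observations in the hub can be cancelled by adding $\pm v/y$ for the amplifier that owns the port. A cancellation creates energy of order $s/y^2$ outside the hub. If $\rho/k\ll k^\alpha$, we obtain a bandlimited signal that has energy of order $s$ and is almost invisible on the sample.

\section{\textbf{Decoders for Low-Rank Recovery}}

We now return to matrices, with the notation of \cite{cpca}. Let $G_r$ and $G_c$ be clustered graphs on the $p$ rows and the $n$ columns, with eigenvector matrices $P_{k_r}$ and $Q_{k_c}$. The space $\mathcal{LR}(P_{k_r},Q_{k_c})$ consists of the matrices $P_{k_r}TQ_{k_c}^\top$ with $T\in\Rbb^{k_r\times k_c}$. The matrices $M_r$ and $M_c$ select $\rho_r$ rows and $\rho_c$ columns. Let $A_r,B_r$ and $A_c,B_c$ be the corresponding quantities of Definition \ref{def:frame}.

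A decoder is any map $\mathcal D$ from sampled matrices to $\Rbb^{p\times n}$. It may depend on both graphs and on the sampled indices. Its noise factor is
\[
\sup\ \sqrt{\frac{\rho_r\rho_c}{np}}\;
\frac{\|\mathcal D(M_r\bar XM_c+\tilde E)-\bar X\|_F}{\|\tilde E\|_F},
\]
where the supremum is over $\bar X\in\mathcal{LR}(P_{k_r},Q_{k_c})$ and $\tilde E\ne0$. Theorem 2 of \cite{cpca} bounds this factor by a constant for the ideal (least squares) decoder, assuming the RIP.

\begin{thm}\label{thm:matrix}
(\textbf{From signals to matrices}) Over all $Y\in\mathcal{LR}(P_{k_r},Q_{k_c})$ with $\|Y\|_F=1$, the quantity $\frac{np}{\rho_r\rho_c}\|M_rYM_c\|_F^2$ has minimum $A_rA_c$ and maximum $B_rB_c$. The smallest noise factor of any decoder is $(A_rA_c)^{-1/2}$, which is infinite if $A_rA_c=0$.
\end{thm}
\begin{proof}
See Appendix \ref{app:matrix}.
\end{proof}

Since $A\le1\le B$ on each graph, extra columns cannot compensate for too few rows, or conversely. The matrix RIP with constant $\delta$ forces the RIP with constant $\delta$ on both graphs, and it follows from the RIP with constant $\delta/3$ on both. Theorems \ref{thm:upper} and \ref{thm:lower} thus apply to each side separately.

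For example, let both graphs be $(k,s,\theta)$-clustered with $s\ge k^{1/(1-\alpha)}$. In the worst case and up to powers of $\log k$, the sampled submatrix needs $k^2$ entries for uniqueness, $k^{2+2\alpha}$ entries for a bounded noise factor, and $k^{2/(1-\alpha)}$ entries for the RIP.

\section{\textbf{Conclusion}}
On weighted graphs with equal clusters, the single number $\alpha=1-\sqrt{1-\theta}$ determines the worst-case exponents of uniform sampling. Links of any fixed strength can raise the cost of stable recovery by a power of $k$, and the cost of the RIP by a larger power. Both costs stay bounded as the clusters grow, although the coherence does not. We have not determined the logarithmic factors. Our examples are dense and have specially chosen weights, and we leave open how large these costs can be on nearest-neighbor graphs of low-dimensional data.

\onecolumn
\appendix

\subsection{Proof of Theorem \ref{thm:moments}}\label{app:moments}

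Put $q=2/\gamma>2$ and $\kappa=4(q-1)/q^2=\gamma(2-\gamma)$, so that $\theta<\kappa<1$. For a vector $\xi$ with Euclidean norm $|\xi|$, write $\xi^{[r]}=|\xi|^{r-1}\xi$. For a matrix, this operation acts on each row.

We first recall the Stroock--Varopoulos inequality, in its vector form:
\begin{equation}\label{eq:sv}
\big\langle\xi-\zeta,\ \xi^{[q-1]}-\zeta^{[q-1]}\big\rangle\ \ge\ \kappa\,\big|\xi^{[q/2]}-\zeta^{[q/2]}\big|^2 .
\end{equation}
To verify it, let $a=|\xi|\ge b=|\zeta|$ and $d=ab-\langle\xi,\zeta\rangle\ge0$. The two sides are
\[
(a-b)(a^{q-1}-b^{q-1})+d\,(a^{q-2}+b^{q-2})
\qquad\text{and}\qquad
\kappa(a^{q/2}-b^{q/2})^2+2\kappa d\,(ab)^{q/2-1}.
\]
The first terms compare by the Cauchy--Schwarz inequality applied to $\int_b^at^{q/2-1}dt$. The second terms compare by the inequality between arithmetic and geometric means.

Let $F$ be a matrix with rows $F_1,\dots,F_n$. Summing \eqref{eq:sv} over the weighted edges and using \eqref{eq:poincare} gives
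\[
\langle\Larg F,F^{[q-1]}\rangle\ \ge\ \kappa\,\langle\Larg F^{[q/2]},F^{[q/2]}\rangle
\ \ge\ \kappa\Big(\sum_i|F_i|^q-\|\Pi F^{[q/2]}\|_F^2\Big).
\]
Since $K=\kappa/(\kappa-\theta)$, we obtain the implication
\begin{equation}\label{eq:key}
\langle\Larg F,F^{[q-1]}\rangle\le\theta\sum_i|F_i|^q
\quad\Longrightarrow\quad
\sum_i|F_i|^q\le K\,\|\Pi F^{[q/2]}\|_F^2 .
\end{equation}

\textbf{Proof of \eqref{eq:moment}.} Take $F=Q_k$. For each $i$ we have $\langle(\Larg F)_i,F_i\rangle=\sum_{j\le k}\lambda_jF_{ij}^2\le\theta|F_i|^2$, so \eqref{eq:key} applies. Write $F^{[q/2]}=DQ_k$, where $D$ is diagonal with entries $\ell_i^{(q-2)/4}$. The columns of $Q_k$ are orthonormal and $\Pi_{ii}=1/s$. Hence
\[
\|\Pi DQ_k\|_F^2\le\|\Pi D\|_F^2=\frac1s\sum_i\ell_i^{q/2-1}.
\]
Put $\mu=\frac1n\sum_i(s\ell_i)^{q/2}$. By \eqref{eq:key} and H\"older's inequality,
\[
\mu\le\frac Kn\sum_i(s\ell_i)^{q/2-1}\le K\mu^{1-2/q}.
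\]
Thus $\mu\le K^{q/2}$, which is \eqref{eq:moment}.

\textbf{Proof of \eqref{eq:spread}.} Let $f$ maximize $\|f\|_q$ among the vectors of $\Band$ with $\|f\|_2=1$. We have $\Larg f\in\Band$ and $\|\Larg f\|_2\le\theta$, so maximality gives $\|\Larg f\|_q\le\theta\|f\|_q$. By H\"older's inequality, \eqref{eq:key} applies to $F=f$. Summing over the clusters $V$, and using the Cauchy--Schwarz and H\"older inequalities, we get
\[
\|\Pi f^{[q/2]}\|_2^2
=\frac1s\sum_V\Big(\sum_{i\in V}|f_i|^{q/2-1}f_i\Big)^2
\le\frac1s\sum_V\Big(\sum_{i\in V}|f_i|^{q-2}\Big)\Big(\sum_{i\in V}f_i^2\Big)
\le s^{\gamma-1}\|f\|_q^{q-2}.
\]
Hence $\|f\|_q^2\le Ks^{\gamma-1}$. By maximality the same bound holds for every unit vector of $\Band$. Finally, $\sum_{i\in S}f_i^2\le|S|^{1-\gamma}\|f\|_q^2$ for every $f$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\textbf{Uniqueness.} Let $\mathcal U$ be a subspace of $\Band$ of dimension $d$, with orthogonal projector $R$. Let $S$ be the set of nodes at which some signal of $\mathcal U$ is nonzero. By \eqref{eq:poincare}, $f^\top\Pi f\ge(1-\theta)\|f\|_2^2$ on $\Band$. Since $R\preceq{\rm diag}(\one_S)$,
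\[
(1-\theta)d\le\tr(\Pi R)\le\sum_{i\in S}\Pi_{ii}=|S|/s .
\]
Draw the samples one at a time. Let $d_j$ be the dimension of the subspace of $\Band$ that vanishes on the first $j$ of them. Its set $S$ contains none of these samples. The next sample therefore falls in $S$ with probability at least $|S|/n\ge(1-\theta)d_j/k$, and in that case $d_{j+1}=d_j-1$. It follows that
\[
\Pbb(A=0)\le\Ebb d_\rho\le k\Big(1-\frac{1-\theta}{k}\Big)^\rho\le\epsilon .
\]

\textbf{Truncation.} For (ii) and (iii), apply Theorem \ref{thm:moments} with
\[
\gamma=\alpha+\frac{1-\alpha}{2\log(2k)} .
\]
Then $1-\gamma\ge(1-\alpha)/2$. Since $\gamma(2-\gamma)-\theta=(\gamma-\alpha)(2-\gamma-\alpha)\ge(\gamma-\alpha)(1-\alpha)$, we have
\begin{equation}\label{eq:gamma}
K\le\frac{2\log(2k)}{(1-\alpha)^2},\qquad k^{\gamma-\alpha}\le e,\qquad k^{1/(1-\gamma)}\le(ek)^{1/(1-\alpha)} .
\end{equation}
Set
\[
t=\frac{\delta^2\rho}{24k\log(4k/\epsilon)},\qquad S_t=\{i:s\ell_i>t\}.
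\]
By \eqref{eq:moment}, $|S_t|\le n(K/t)^{1/\gamma}$. Since $\ell_i$ is the maximum of $f_i^2$ over unit vectors $f\in\Band$, \eqref{eq:spread} gives $s\ell_i\le Ks^\gamma$. So $S_t$ is empty if $t\ge Ks^\gamma$. In general, \eqref{eq:spread} shows that a unit vector of $\Band$ has energy at most $K\big(k(K/t)^{1/\gamma}\big)^{1-\gamma}$ on $S_t$. This energy is therefore at most $\delta/2$ whenever
\begin{equation}\label{eq:t}
t\ge K(2K/\delta)^{\gamma/(1-\gamma)}\min(k,s)^\gamma .
\end{equation}
By \eqref{eq:gamma}, the hypothesis of (ii) implies \eqref{eq:t} if $C$ is large enough. So does the hypothesis of (iii), because $\rrip\ge\rst$.

We use the matrix Chernoff bound in the following standard form \cite[Theorem 2.2]{tropp}. Let $X$ be the sum of $\rho$ matrices drawn uniformly without replacement from a finite family of positive semidefinite $k\times k$ matrices of norm at most $b$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\Ebb X$. Then, for $0<\sigma<1$,
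\[
\Pbb\big(\lambda_{\min}(X)\le(1-\sigma)\mu_-\big)\le ke^{-\sigma^2\mu_-/(2b)},\qquad
\Pbb\big(\lambda_{\max}(X)\ge(1+\sigma)\mu_+\big)\le ke^{-\sigma^2\mu_+/(3b)} .
\]
Let $\xi_i^\top$ be row $i$ of $Q_k$, and take $X=\frac n\rho\sum_{i\in\Omega\setminus S_t}\xi_i\xi_i^\top$. Each summand has norm at most $b=kt/\rho$. By \eqref{eq:t}, the spectrum of $\Ebb X=\sum_{i\notin S_t}\xi_i\xi_i^\top$ lies in $[1-\delta/2,1]$. With $\sigma=\delta/2$, each of the two probabilities is at most $k\exp(-\delta^2\rho/(24kt))=\epsilon/4$. Thus, with probability at least $1-\epsilon/2$,
\begin{equation}\label{eq:truncated}
(1-\delta)I\preceq X\preceq(1+\delta)I .
\end{equation}

\textbf{Stability.} The numbers $A$ and $B$ are the extreme eigenvalues of $\frac n\rho\sum_{i\in\Omega}\xi_i\xi_i^\top$. This matrix dominates $X$, so \eqref{eq:truncated} proves (ii).

\textbf{RIP.} The two matrices are equal if $\Omega$ misses $S_t$. If $s\le k^{1/(1-\alpha)}$, then $\rrip=ks^\alpha$ and $s^\gamma\le e^{1/(1-\alpha)}s^\alpha$. The hypothesis of (iii) then gives $t\ge Ks^\gamma$, so $S_t$ is empty. Otherwise $\rrip=k^{1/(1-\alpha)}$. The probability that $\Omega$ meets $S_t$ is at most $\rho(K/t)^{1/\gamma}$, which is at most $\epsilon/2$ when
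\[
\rho^{1-\gamma}\ge24\,\delta^{-2}K(2/\epsilon)^\gamma\,k\log(4k/\epsilon).
\]
By \eqref{eq:gamma}, this follows from the hypothesis of (iii) for large $C$. A union bound with \eqref{eq:truncated} proves (iii). \hfill$\square$

\subsection{Proof of Lemma \ref{lem:construction}}\label{app:construction}

Until the last paragraph of the proof, we omit the final weights $\tau/n$.

\textbf{Sizes and weights.} Since $u\ge1/x$,
\begin{equation}\label{eq:sizes}
ue^{x(J-j)}\le n_j\le(1+x)ue^{x(J-j)}\qquad(1\le j\le J).
\end{equation}
Consequently
\begin{equation}\label{eq:tail}
\sum_{j=1}^Jn_jh_j^2\le\frac{2ue^{xJ}}{e^{(1-\beta)x}-1}\le\frac{2\eta s}{(1-\alpha)x}=xs .
\end{equation}
As $h_j\ge1$, this gives $n_0\ge(1-x)s$. From $w<\lambda<1$ we get $wh_J\le y\le h_J$, and hence
\begin{equation}\label{eq:current}
0<(\lambda-w)\sum_{i\ge j}n_ih_i\le I_j\le\lambda\sum_{i\ge j}n_ih_i .
\end{equation}
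So all $g_j$ are positive. Also $I_1\le\lambda xs$, which gives $2w'\le\lambda/(1-x)<\theta$. Each node sends weight $0$, $w$ or $w'$ outside its cluster, and all three are less than $\theta/2$. Finally, $uy^2\le n_Jh_J^2$ and \eqref{eq:tail} give $\|v\|_2^2\le2(s+xs+xs)\le4s$.

\textbf{Algebraic connectivity.} A complete graph on $s$ nodes with weights $1/s$ has algebraic connectivity $1$, and added weights cannot lower it. It remains to treat one cluster of an amplifier. Put $\psi_j=e^{xj/2}$. We claim that
\begin{equation}\label{eq:hardy}
g_j\ge\frac{\sum_{i\ge j}n_i\psi_i}{\psi_j-\psi_{j-1}}\qquad(1\le j\le J).
\end{equation}
Let $d=J-j+1$ and $\Gamma=4x^{-2}ue^{x(J-j)}(1-e^{-xd/2})$. By \eqref{eq:sizes} and \eqref{eq:current},
\[
g_j\ge(\lambda-w)\,ue^{x(J-j)}\,\frac{1-e^{-(1-\beta/2)xd}}{(1-e^{-\beta x/2})(1-e^{-(1-\beta/2)x})}
\ge\frac{\lambda-w}{\beta(2-\beta)}\,\Gamma\ge\frac{1-3x}{1-5x}\,\Gamma\ge(1+2x)\Gamma .
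\]
The second inequality uses $1-\beta/2\ge1/2$ in the numerator and $1-e^{-z}\le z$ in the denominator. On the other hand, \eqref{eq:sizes} and $1-e^{-x/2}\ge\frac x2e^{-x/4}$ give
\[
\frac{\sum_{i\ge j}n_i\psi_i}{\psi_j-\psi_{j-1}}
\le(1+x)\,ue^{x(J-j)}\,\frac{1-e^{-xd/2}}{(1-e^{-x/2})^2}\le(1+x)e^{x/2}\,\Gamma\le(1+2x)\Gamma,
\]
because $x\le1/10$. This proves \eqref{eq:hardy}.

Let $f$ be a signal on the cluster, and let $\bar f_j$ be its mean on layer $j$. By the Cauchy--Schwarz inequality,
\[
(\bar f_i-\bar f_0)^2\le\psi_i\sum_{j=1}^i\frac{(\bar f_j-\bar f_{j-1})^2}{\psi_j-\psi_{j-1}} .
\]
Multiplying by $n_i$, summing over $i$ and using \eqref{eq:hardy}, we obtain
\[
\sum_{i=1}^Jn_i(\bar f_i-\bar f_0)^2\le\sum_{j=1}^Jg_j(\bar f_j-\bar f_{j-1})^2 .
\]
By Jensen's inequality, the right side is at most the Dirichlet energy of $f$ on the edges between layers. The edges inside layer $j$ have energy at least $\sum_{i\in V_j}(f_i-\bar f_j)^2$. The total energy is therefore at least $\|f-\bar f_0\one\|_2^2$, which is at least $\|f\|_2^2$ when $f$ has mean zero. So the algebraic connectivity is at least $1$, and the graph is nodewise $(k,s,\theta)$-clustered.

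\textbf{The eigenvector.} The signal $v$ is constant on each cell, so edges inside a cell do not contribute to $\Larg v$. It sums to zero on the hub, so the Laplacian of the complete graph on $H$ acts on it as the identity. On the positive side, $\Larg v$ takes the values
\begin{align*}
2w'-I_1/n_0&=\lambda h_0 &&\text{on }V_0^+,\\
(I_j-I_{j+1})/n_j&=\lambda h_j &&\text{on }V_j^+,\quad 1\le j<J,\\
I_J/u+w(h_J-y)&=\lambda h_J &&\text{on }V_J^+,\\
y+w(y-h_J)&=\lambda y &&\text{on }Z^+ .
\end{align*}
On the negative side the signs are reversed, and $\Larg v$ vanishes at all other nodes. Thus $\Larg v=\lambda v$. Since $\lambda<1$, we have $v\in\Band$. As $\lambda_{k+1}\ge1$, we also have $\|f^0-\one_H\|_2^2\le\one_H^\top\Larg\one_H\le ws$.

\textbf{The final weights.} Adding $\tau/n$ to every pair replaces $\Larg$ by $\Larg+\tau(I-\one\one^\top/n)$. This leaves $\Band$ unchanged, keeps the graph regular and makes it connected. For small $\tau$, the outside weight of each node stays below $\theta/2$. \hfill$\square$

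\subsection{Proof of Theorem \ref{thm:coherence}}\label{app:coherence}

By \eqref{eq:spread} with $|S|=1$, we have $\nu_k^2\le Kks^\gamma$. Choose $\gamma=\alpha+(1-\alpha)/(2\log(2s))$. As in \eqref{eq:gamma}, $K\le2\log(2s)/(1-\alpha)^2$ and $s^\gamma\le es^\alpha$. This gives the upper bound.

For the lower bound, note that $5x\theta=(\alpha-\beta)(2-\alpha-\beta)$, so
\begin{equation}\label{eq:beta}
0<\alpha-\beta\le\frac{5x}{2(1-\alpha)} .
\end{equation}
Take $x=1/(10\log(2s))$, $u=\lceil1/x\rceil\le2/x$ and $w=0$. Then $\eta s/(2u)\ge(1-\alpha)x^3s/8$. If the last quantity is at least $1$, use one amplifier and $k-2$ spare clusters. Lemma \ref{lem:construction}, \eqref{eq:depth} and \eqref{eq:beta} give
\[
\nu_k^2\ge\frac{nh_J^2}{\|v\|_2^2}\ge\frac k4\Big(\frac{(1-\alpha)x^3s}{8}\Big)^\beta\ge c\,kx^3s^\alpha .
\]
Otherwise $x^3s^\alpha\le8/(1-\alpha)$. We then use $k$ spare clusters, joined as in Step 3, and the bound follows from $\nu_k^2\ge k$. \hfill$\square$

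\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

If $\rho<k$, then $A=0$ and all three claims hold. So assume $\rho\ge k$. If no such $\rho$ satisfies the hypothesis of (i) or (ii), the graph for that part can be $k$ spare clusters joined as in Step 3. Take $x=1/(10\log(2k))$. By \eqref{eq:beta}, there is $c_1>0$ such that
\begin{equation}\label{eq:powers}
z^\beta\ge c_1z^\alpha\qquad\text{for }1\le z\le k^{1/(1-\alpha)} .
\end{equation}

\textbf{A bound on $\Ebb A$ for graphs with a hub.} Put $m=\min(k,s)$, and assume for now that
\begin{equation}\label{eq:large}
(1-\alpha)x^3m\ge8 .
\end{equation}
Let $0<w\le x\theta$ and $u=\lceil s/(xm)\rceil$. Then $u\ge1/x$ and $s/k\le u\le2s/(xm)$. Hence $\eta s/(2u)\ge(1-\alpha)x^3m/8\ge1$, so amplifiers exist. Attach $N=\lfloor s/(2u)\rfloor-1$ of them to the hub. This uses $2N+1\le k$ clusters, and it leaves between $2u$ and $4u$ nodes of $H$ outside the ports. By Lemma \ref{lem:construction}, \eqref{eq:depth} and \eqref{eq:powers},
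\begin{equation}\label{eq:gain}
y^2\ge w^2e^{\beta xJ}\ge c_2w^2x^3m^\alpha .
\end{equation}

Let $v_a$ and $Z_a^\pm$ be the signal and the ports of amplifier $a$. Let $\chi_a^\pm$ equal $1$ if $\Omega$ meets $Z_a^\pm$, and $0$ otherwise. Define two signals that depend on $\Omega$:
\[
f=f^0+\sum_{a=1}^N\frac{\chi_a^--\chi_a^+}{y}\,v_a,\qquad
z=\one_H+\sum_{a=1}^N\frac{\chi_a^--\chi_a^+}{y}\,v_a .
\]
The signal $f$ lies in $\Band$. Since $v_a\in\Band$, we have $\langle f^0,v_a\rangle=\langle\one_H,v_a\rangle=0$. Therefore
\begin{equation}\label{eq:norm}
\|f\|_2^2\ge\|f^0\|_2^2\ge(1-w)s\ge s/2 .
\end{equation}
At a sampled node $i$, the value of $z$ is as follows.
\begin{itemize}
\item If $i\in H$ lies in no port, then $z_i=1$.
\item If $i\in Z_a^\pm$, then $\chi_a^\pm=1$, and so $z_i=\chi_a^\mp$.
\item If $i$ lies in one of the two clusters of amplifier $a$, then $z_i^2\le(\chi_a^++\chi_a^-)(v_a)_i^2/y^2$.
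\item If $i$ lies in a spare cluster, then $z_i=0$.
\end{itemize}
Two given distinct nodes are both sampled with probability at most $(\rho/n)^2$. So, for a port $Z$ and a node $i\notin Z$,
\[
\Pbb(i\in\Omega\text{ and }\Omega\text{ meets }Z)\le u(\rho/n)^2 .
\]
Adding the contributions of the first three cases, and using $2Nu\le s$ and $\rho\ge k$, we find
\[
\Ebb\|z\|_\Omega^2\le4u+s\cdot\frac{u\rho}{n}+N\cdot\frac{2u\rho}{n}\cdot\frac{4s}{y^2}
\le\frac\rho k\Big(5u+\frac{4s}{y^2}\Big).
\]
The difference $f-z=f^0-\one_H$ does not depend on $\Omega$, so $\Ebb\|f-z\|_\Omega^2=\|f^0-\one_H\|_2^2\le ws$. By \eqref{eq:norm},
\[
A\le\frac{\|f\|_\Omega^2}{\|f\|_2^2}\le\frac4s\big(\|f-z\|_\Omega^2+\|z\|_\Omega^2\big).
\]
Taking expectations, and using \eqref{eq:gain} and $u/s\le2/(xm)$, gives
\begin{equation}\label{eq:EA}
\Ebb A\le4w+\frac\rho k\Big(\frac{20u}{s}+\frac{16}{y^2}\Big)\le4w+\frac{C_1\,\rho}{w^2x^3\,km^\alpha}.
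\end{equation}

\textbf{Proof of (i).} Write the hypothesis as $k\le\rho\le c_3x^5km^\alpha$, where $c_3=10^5c$. It forces $m\ge x^{-5}/c_3$, so \eqref{eq:large} holds if $c$ is small. Let $G_1$ be the graph above with $w=x\theta\epsilon(1-\delta)$. Then $4w\le\frac25\epsilon(1-\delta)$. The last term of \eqref{eq:EA} is at most $C_1c_3/(\theta\epsilon(1-\delta))^2$. For small $c$ we get $\Ebb A\le\epsilon(1-\delta)$, and Markov's inequality gives $\Pbb(A\ge1-\delta)\le\epsilon$.

\textbf{Proof of (iii).} If \eqref{eq:large} holds, let $G_3$ be the graph above with $w=x\theta m^{-\alpha/3}$, and apply \eqref{eq:EA}. If it fails, then $m^{\alpha/3}\le C_2/x$. For large $C$ the claimed bound is then at least $1$, so it holds on any graph of the class.

\textbf{Proof of (ii).} Now put $m=\min(\rho,s)$. Write the hypothesis as $\rho\le(c_4x^3)^{1/(1-\alpha)}\rrip$, where $c_4\le1$ can be made as small as we wish by lowering $c$. It implies $\rho^{1-\alpha}\le c_4x^3k$ and $\rho\le c_4x^3ks^\alpha$. Hence
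\begin{equation}\label{eq:riprange}
\rho\le c_4x^3km^\alpha,\qquad m\le k^{1/(1-\alpha)},\qquad m\ge x^{-3}/c_4,
\end{equation}
where the last inequality follows from the first and $\rho\ge k$. Take $u=\lceil1/x\rceil$ and $w=0$. For small $c_4$ we have $\eta s/(2u)\ge(1-\alpha)x^3s/8\ge1$. Let $G_2$ consist of $\lfloor k/2\rfloor$ amplifiers, and one spare cluster if $k$ is odd.

For $1\le j\le J$, let $T_j$ be the union of all layers with index $j$. By \eqref{eq:sizes} and \eqref{eq:depth},
\[
\frac{|T_j|}{n}\ge\frac{n_j}{2s}\ge\frac\eta4\,e^{-xj}.
\]
Choose the largest $j\le J$ with $e^{xj}\le\eta\rho/(4\log(1/\epsilon))$. By \eqref{eq:riprange}, $j\ge1$ when $c_4$ is small. The sample misses $T_j$ with probability at most $\exp(-\rho|T_j|/n)\le\epsilon$. By maximality of $j$ and \eqref{eq:depth},
\[
e^{xj}\ge\min\Big(\frac{\eta s}{2u},\ \frac{\eta\rho}{8\log(1/\epsilon)}\Big)\ge c_5x^3m,
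\]
with $c_5\le1$ independent of $c_4$. So \eqref{eq:powers} gives $h_j^2\ge c_1c_5x^3m^\alpha$. Suppose that $\Omega$ contains a node of $T_j$, and let $v$ be the signal of the amplifier containing it. Then
\[
B\ge\frac{\|v\|_\Omega^2}{\|v\|_2^2}\ge\frac n\rho\cdot\frac{h_j^2}{4s}\ge\frac{c_1c_5x^3km^\alpha}{4\rho}\ge\frac{c_1c_5}{4c_4}.
\]
For small $c_4$ this exceeds $2$, and the RIP fails. None of the three graphs depends on $\rho$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:matrix}}\label{app:matrix}

Write $Y=P_{k_r}TQ_{k_c}^\top$, so that $\|Y\|_F=\|T\|_F$. The linear map $T\mapsto\sqrt{np/(\rho_r\rho_c)}\,M_rYM_c$ is the Kronecker product of $\sqrt{n/\rho_c}\,M_c^\top Q_{k_c}$ and $\sqrt{p/\rho_r}\,M_rP_{k_r}$. Its Gram matrix is the Kronecker product of their Gram matrices, so its extreme eigenvalues are $A_rA_c$ and $B_rB_c$.

Let $Y$ have unit norm and attain the minimum. Suppose first that $A_rA_c>0$. The least squares decoder applies the pseudoinverse of the sampling map, so its noise factor is $(A_rA_c)^{-1/2}$. The two inputs $(\bar X,\tilde E)=(\pm Y,\mp M_rYM_c)$ both produce the observation $0$. Every decoder has error at least $1$ on one of them, while $\sqrt{np/(\rho_r\rho_c)}\,\|\tilde E\|_F=(A_rA_c)^{1/2}$. So no decoder has a smaller noise factor.

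If $A_rA_c=0$, fix any $\tilde E\ne0$. The matrices $\bar X=tY$, $t\in\Rbb$, all produce the same observation, and every decoder has an infinite noise factor. \hfill$\square$

\end{document}
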